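# Learning with Subsidies: A Rank Dichotomy for Augmented Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an incentive mechanism helps a principal who must *learn* its classifier from strategic agents. Agents arrive adversarially, with private attributes and private improvement costs. Every improvement can be counterfeited more cheaply, there is no margin, and only accepted agents reveal their labels. The principal's loss is its number of mistakes plus all the money it pays. Without subsidies, the loss over $T$ rounds is linear. With subsidies, its growth is decided by a rank condition. If the improvement actions span the gaming actions, the optimal loss is $\Theta(\log T)$. This rate is attained with nearly linear dependence on the dimension, without knowing how agents game, and without ever rejecting a qualified agent. Otherwise the optimal loss is $\tilde\Theta(T^{1/3})$, and it rises to $\tilde\Theta(\sqrt T)$ if no qualified agent may be rejected. We find the whole tradeoff between these two rates. The lower bounds hold for arbitrary nonlinear classifiers and subsidies.

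## 1 Introduction

This work characterizes the value of subsidies for learning in strategic classification. When agents can game a classifier (Hardt et al., 2016), and gaming is a cheaper substitute for every genuine improvement, no classifier induces improvement (Kleinberg & Raghavan, 2020). Jin et al. (2022) respond by pairing the classifier with a subsidy. Their analysis takes the qualification rule as known. They remark that subsidies should also help a principal who has to learn, and they sketch how discounts can estimate the effects of actions from large samples. This leaves a basic question: once the payments are counted, when does an incentive mechanism make learning cheap?

Without payments, the obstacles are well known. The mistake bounds of Ahmadi et al. (2021) and Shen et al. (2024) for strategic halfspaces need a margin, all labels, and a cost function of known form. Unknown personalized manipulations can force a number of mistakes linear in the size of the hypothesis class (Shao et al., 2023). Even with known manipulations, randomized learners can need $\sqrt T$ mistakes (Hutton et al., 2026). Observing only accepted agents is the apple tasting problem (Helmbold et al., 2000). For its strategic version with noisy linear rewards, Harris et al. (2023) obtain regret $\tilde O(T^{(N+1)/(N+2)})$ against adversarial agents in dimension $N$.

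Other lines of work contain parts of our setting. Attias et al. (2025), Sharma & Sun (2025) and Ashkezari & Ben-David (2026) study agents who improve but cannot game. Shavit et al. (2020) use agents' responses as causal interventions. Joseph et al. (2016) and Bechavod et al. (2019) impose fairness during learning, and Kannan et al. (2017) pay a myopic decision maker to respect it. We know of no earlier minimax result for a learner who pays the classified agents to improve.

Our main contribution is the following classification of the minimax loss. Here $P=[P_+,P_-]$ is the projection matrix of Jin et al., whose two blocks give the effects of improvement and gaming actions.

| | Unconstrained | No qualified agent rejected |
|---|---|---|
| No subsidies | $\Theta(T)$ | $\Theta(T)$ |
| Subsidies, $\operatorname{rank}P_+<\operatorname{rank}P$ | $\tilde\Theta(T^{1/3})$ | $\tilde\Theta(\sqrt T)$ |
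| Subsidies, $\operatorname{rank}P_+=\operatorname{rank}P$ | $\Theta(\log T)$ | $\Theta(\log T)$ |

Each entry holds for every $P$ of the stated kind in our model. The policy for the last row needs no margin, no labels of rejected agents, and no knowledge of the gaming actions or their costs. Its loss stays polylogarithmic under bounded label noise. When groups differ in their ability to game, it keeps exact equal opportunity and logarithmically many mistakes, and only the subsidy grows.

## 2 Model for Online Augmented Strategic Classification

We repeat the two-stage game of Jin et al. for $T\ge2$ rounds, with a new agent in each round. Unmarked norms are Euclidean.

**Attributes, Features, and Labels.** An agent has a private attribute $x\in\mathcal X=\{x\in\mathbb R^N_{\ge0}:\|x\|\le1\}$. It chooses improvement and gaming actions $a_+\in\mathbb R^{M_+}_{\ge0}$ and $a_-\in\mathbb R^{M_-}_{\ge0}$. Its post-response attribute and observable feature are
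$$x'=x+P_+a_+,\qquad z=x'+P_-a_-.$$
The columns $p_j$ of $P_+$ and $g_i$ of $P_-$ are nonnegative, nonzero, and of norm at most $R$.

For $\omega=(\theta,\tau)$ let $q_\omega(x)=\theta^Tx-\tau$. The true score is $q=q_{\omega^*}$ for an unknown
$$\omega^*\in\mathcal H=\{(\theta,\tau):\theta\ge0,\ \theta^Tp_1=1,\ \|(\theta,\tau)\|\le R\}.$$
The normalization says that the first improvement action really helps. We take $R\ge2/\|p_1\|$, so that the true boundary can cross $\mathcal X$; in particular $R\ge1$. As in Hu et al. (2019), the label is $y'=\mathbf 1\{q(x')\ge0\}$, and an agent with $y'=1$ is *qualified*.

**Costs.** An action costs $c^Ta_++\|a_-\|_1$. The vector $c\in[c_{\min},c_{\max}]^{M_+}$ is private and varies between agents.

**Assumption 1.** *We have $1<c_{\min}<c_{\max}$, and each $p_j$ equals $P_-a^{(j)}$ for some $a^{(j)}\ge0$ with $\|a^{(j)}\|_1\le1$.*

Thus every improvement has a cheaper counterfeit. This is the regime of Theorem 3.3 of Jin et al., with exact replication in place of domination. The *reach* $\rho(\theta)=\max_i\theta^Tg_i$ is the score that one unit of gaming cost buys. It lies in $[1,R^2]$ on $\mathcal H$.

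**Mechanisms and Best Responses.** The principal posts a classifier $f:\mathbb R^N\to\{0,1\}$ and a subsidy $G(a_+,z)\ge0$. This class contains both the discounts on improvement and the feature-based transfers of Jin et al. The agent maximizes
$$f(z)+G(a_+,z)-c^Ta_+-\|a_-\|_1 .$$
Any pair $(f,G)$ for which best responses exist is allowed. Agents are never charged, and the classifier sees only $z$.

**The Learning Problem.** In each round an adversary, who knows $\omega^*$ and the past, picks a type $(x,c)$. The principal draws and posts $(f,G)$ without seeing the type, and the agent best responds. The principal observes $a_+$ and $z$, and observes $y'$ only if $f(z)=1$. Its loss is
$$\mathbf 1\{f(z)\ne y'\}+G(a_+,z).$$
Let $\mathcal L_T$ be the minimax expected total loss. Let $\mathcal L_T(k)$ be the same value over policies that reject at most $k$ qualified agents in expectation on every instance.

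**Remark 1.** *These values are defined under the conventions of Jin et al.: $P$ is public, and an indifferent agent follows the designer's suggestion. In particular, an agent discloses its type after the round if asked. Our lower bounds allow all of this, and our upper bounds mostly need less. A principal who knows $\omega^*$ has zero loss with $f=\mathbf 1\{q(z)\ge\rho(\theta^*)\}$ and $G=0$. The loss is therefore the regret against the best classifier and mechanism.*

## 3 Optimal Learning in Augmented Strategic Classification

We first record that classifiers alone do not suffice. Both parts follow from standard arguments.

**Proposition 3.1.** *Every policy with $G\equiv0$ has worst-case expected loss at least $T/2$. Moreover, let $P_+=P_-=I$ and $R=2$. If such a policy never rejects a qualified agent, it makes $\min\{T,2^{\Omega(N)}\}$ mistakes on some instance in which every agent has $|q(x)|\ge1/4$.*

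Call $P$ *earnable* if $\operatorname{rank}P_+=\operatorname{rank}P$, that is, if every gaming direction lies in the span $\mathcal I$ of the improvement directions. Features that no action changes are allowed. A feature that can be gamed but that no improvement affects violates the condition.

Let $\Lambda\ge1$ be such that every $v\in\mathcal I$ with $\|v\|\le1$ is a linear combination of the $p_j$ with coefficients of $\ell_1$ norm at most $\Lambda$. Our upper bounds use a quantity
$$Q=O\big(N\log(TNM_+\Lambda)\big),$$
defined in Appendix B.1. The constants in $O(\cdot)$ depend only on $R$ and $c_{\max}$. Rates stated in $T$ alone are for fixed model parameters and large $T$.

**Theorem 3.2.** *Suppose $P$ is earnable. There is a policy that, on every run, rejects no qualified agent and makes at most $2Q+1$ mistakes, and whose expected total subsidy is $O(Q)$. It does not know $P_-$, asks for no disclosures, and works under any tie-breaking.*

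*Conversely, $\mathcal L_T=\Omega(\log T)$. Hence $\mathcal L_T$ and $\mathcal L_T(0)$ are both $\Theta(\log T)$. For $P_+=P_-=e_1$, $R=2$ and large $T\ge N^3$, both are $\Theta(N\log T)$.*

The policy combines three mechanisms.

- A *query* accepts everyone and pays the agent to improve up to the estimated boundary. Nobody games, so the principal obtains the label of a known point on that boundary.
- A *probe* pays a concave bonus on the estimated score. One response reveals the reach in the estimated direction.
- A *screen* raises the threshold by the reach, as in Ahmadi et al. (2021). It then pays accepted agents for a tiny additional improvement, which creates a margin.

Private costs make the screen delicate. A low-cost agent earns a rent from the subsidy, so it is willing to game its way in from further below the boundary. This can cancel the margin that the subsidy was meant to create. We use a concave payment schedule under which every agent selects enough improvement to cover the extra distance its own rent buys.

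The rank condition is also necessary.

**Theorem 3.3.** *If $P$ is not earnable, then $\mathcal L_T=\Omega(T^{1/3})$ and $\mathcal L_T=O(QT^{1/3})$.*

When $P$ is earnable, no agent can leave its slice $x+\mathcal I$. The principal can then offer queries only on slices where it still has something to learn. One gaming direction outside $\mathcal I$ destroys this targeting. Any offer that makes an informative agent improve is also costly on some agent whose label teaches nothing (Lemma B.2).

The earnable case survives noise, including every likelihood function that stays bounded away from $1/2$.

**Theorem 3.4.** *Suppose $P$ is earnable, and each observed label equals $y'$ with conditional probability at least $\frac12+b$, for a known $b>0$. Measure the loss against $y'$. Then a policy that does not know $P_-$ has expected loss $O(NQ^2/b^2)$ and, with probability at least $1-2/T$, rejects no qualified agent.*

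These results concern information and money; we make no claim about running time. They use exact best responses. The policies neutralize gaming but do not eliminate it, since agents facing a screen still game to reach the threshold.

## 4 Demographic Groups, Social Well-Being

Suppose agents belong to demographic groups that differ arbitrarily in attributes and improvement costs. A policy that rejects no qualified agent has true positive rate one in every group. It satisfies Equal Opportunity exactly, throughout learning, without seeing the sensitive attribute.

By Theorem 3.2, this requirement does not change the rate when $P$ is earnable. A third party running that mechanism can balance its budget in expectation with a tax of $O(Q/T)$ per round. When $P$ is not earnable, the same requirement has a polynomial price.

**Theorem 4.1.** *If $P$ is not earnable, then uniformly over $0\le k\le T^{1/3}$,*
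$$\mathcal L_T(k)=\Omega\Big(\sqrt{\tfrac{T}{k+1}}\Big),\qquad \mathcal L_T(k)=O\Big(Q\sqrt{\tfrac{T}{Q+k}}+Q+k\Big).$$
*Thus $\mathcal L_T(k)=\tilde\Theta(\sqrt{T/(k+1)})$. For $k=0$ the policy asks for no disclosures and works under any tie-breaking.*

Groups may also differ in their ability to game (Hu et al., 2019). Subsidies turn this inequality into a purely monetary cost.

**Theorem 4.2.** *Let each agent have its own private gaming matrix, satisfying the conditions of Section 2, with columns in $\mathcal I$. Suppose any two agents' reaches differ by at most a known $\sigma$ on $\mathcal H$. Then a group-blind policy rejects no qualified agent, makes at most $2Q+1$ mistakes, and pays $O(Q+\sigma T)$ in expectation. For $\sigma\le1$ there are instances with loss $\Omega(\sigma T)$ even when $\omega^*$ is known.*

## References

S. Ahmadi, H. Beyhaghi, A. Blum, and K. Naggita. The strategic perceptron. *EC*, 2021.

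S. Ashkezari and S. Ben-David. Online learning with improving agents: Multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.

I. Attias, A. Blum, K. Naggita, D. Saless, D. Sharma, and M. Walter. PAC learning with improvements. *ICML*, 2025.

Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, and Z. S. Wu. Equal opportunity in online classification with partial feedback. *NeurIPS*, 2019.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.

K. Harris, C. Podimata, and Z. S. Wu. Strategic apple tasting. *NeurIPS*, 2023.

D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 161, 2000.

L. Hu, N. Immorlica, and J. W. Vaughan. The disparate effects of strategic manipulation. *FAT\**, 2019.

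C. Hutton, A. Melrod, and H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.

K. Jin, X. Zhang, M. M. Khalili, P. Naghizadeh, and M. Liu. Incentive mechanisms in strategic learning. 2022.

M. Joseph, M. Kearns, J. Morgenstern, and A. Roth. Fairness in learning: Classic and contextual bandits. *NeurIPS*, 2016.

S. Kannan, M. Kearns, J. Morgenstern, M. Pai, A. Roth, R. Vohra, and Z. S. Wu. Fairness incentives for myopic agents. *EC*, 2017.

J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? *ACM Transactions on Economics and Computation*, 8, 2020.

A. Krishnamurthy, T. Lykouris, C. Podimata, and R. Schapire. Contextual search in the presence of irrational agents. *STOC*, 2021.

A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

H. Shao, A. Blum, and O. Montasser. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.

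D. Sharma and A. Sun. Conservative classifiers do consistently well with improving agents: Characterizing statistical and online learning. arXiv:2506.05252, 2025.

Y. Shavit, B. Edelman, and B. Axelrod. Causal strategic linear regression. *ICML*, 2020.

L. Shen, N. Ho-Nguyen, K.-H. Giang-Tran, and F. Kılınç-Karzan. Mistake, manipulation and margin guarantees in online strategic classification. arXiv:2403.18176, 2024.

## A Supplementary Materials for Section 2

The lemmas in this appendix hold under any tie-breaking. For an estimate $\hat\omega=(\hat\theta,\hat\tau)\in\mathcal H$ we write $\hat q=q_{\hat\omega}$.

**Lemma A.1.** *At every best response, $G(a_+,z)\ge(c_{\min}-1)\|a_+\|_1$.*

*Proof.* The agent could replace $a_+$ by its counterfeit. This keeps $z$, saves at least $(c_{\min}-1)\|a_+\|_1$, and earns a nonnegative subsidy. □

### A.1 Queries

Take $0<\upsilon\le\lambda\le1/2$ and a vector $\alpha\ge e_1$ with $\|\alpha\|_1\le2$. Put $p=P_+\alpha$, so that $1\le\hat\theta^Tp\le2R^2$. The *query* sets $f\equiv1$. It pays $(c_{\max}+1)\|a_+\|_1$ if $a_+=r\alpha+\upsilon e_1$ for some $r\ge0$, and either $r=0$ or $\hat q(z)\le\lambda+\upsilon$. Otherwise it pays nothing.

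**Lemma A.2.** *Let $\delta=\lambda-\hat q(x)$. The unique best response has $a_-=0$ and $r=\delta_+/\hat\theta^Tp$. Hence $z=x'=x+rp+\upsilon p_1$ and $\hat q(x')\ge\lambda$. If $\delta\ge0$, then $\hat q(x')\le2\lambda$. The payment is at most $(c_{\max}+1)(2\delta_++\lambda)$. Finally, $\delta\le2R$ and $\|(x',-1)\|\le7R^2$.*

*Proof.* An unpaid action gives utility at most $1$. A paid action gives
$$1+\sum_j(c_{\max}+1-c_j)a_{+,j}-\|a_-\|_1.$$
This exceeds $1$ when $a_-=0$, and it is strictly increasing in $r$. For $r>0$ the payment condition reads $r\hat\theta^Tp+\hat\theta^TP_-a_-\le\delta$. Gaming is costly and can only tighten this condition, which gives the best response.

It follows that $\hat q(x')=\max\{\hat q(x),\lambda\}+\upsilon$. The remaining bounds use $r\le\delta_+\le\lambda+\sqrt2R\le2R$ and $\|p\|\le2R$. □

### A.2 Probes

The *probe* sets $f\equiv1$ and $G=\Psi(\hat\theta^Tz)$, where $\Psi(0)=0$ and $\Psi'(t)=\min\{2,(R+2-t)_+\}$.

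**Lemma A.3.** *Every best response has $\hat\theta^Tz=R+2-1/\rho(\hat\theta)$, and the payment is at most $2R+2$.*

*Proof.* The payment depends only on $z$, so improvement is dominated by its counterfeit. The agent starts at $\hat\theta^Tx\in[0,R]$ and can raise this value at marginal cost $1/\rho(\hat\theta)\le1$. It stops where $\Psi'$ equals this cost. Also $\sup\Psi=2R+2$. □

### A.3 Screens

Let $U$ be a nonempty compact set of pairs $(\theta,\tau)$ with $\theta\ge0$, $\theta^Tp_1=1$ and $\|\theta\|\le R$. Put $q_U=\max_{\omega\in U}q_\omega$. For $m>0$, the mechanism $\mathrm{Screen}(U,m)$ accepts exactly on
$$A=\{z:\ q_\omega(z)\ge\rho(\theta)\text{ for some }\omega=(\theta,\tau)\in U\}.$$
If $a_+=re_1$ with $r>0$ and $z-rp_1\in A$, it pays $S(r)_+$, where
$$S(r)=r\Big(c_{\max}+\frac{1-\ln(r/(4m))}{2R^2}\Big).$$
Otherwise it pays nothing. Let $K=4\exp\big(2R^2(c_{\max}-c_{\min})\big)$.

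**Lemma A.4.** *Under $\mathrm{Screen}(U,m)$:*

1. *An agent with $q_U(x)\ge0$ is accepted.*
2. *A rejected agent takes no action and is paid nothing.*
3. *An accepted agent has $x'=x+rp_1$ with $4m\le r\le Km$ and $q_U(x')\ge2m$. It is paid at most $(c_{\max}+1)Km$.*

*Proof.* The least cost of gaming into $A$ is
$$C(x)=\min_{\omega\in U}\frac{(\rho(\theta)-q_\omega(x))_+}{\rho(\theta)}.$$
We have $S'(r)=c_{\max}-\ln(r/(4m))/(2R^2)$. Hence $S(r)-c_1r$ has the unique maximizer
$$r^*=4m\exp\big(2R^2(c_{\max}-c_1)\big)\in[4m,Km],$$
and its maximum is $r^*/(2R^2)$.

A paid action must reach $A$ by gaming alone. It is accepted, because $A+rp_1\subseteq A$. So the best paid action uses $r^*$ and has utility $1-C(x)+r^*/(2R^2)$. An unpaid accepted action has utility at most $1-C(x)$, by Assumption 1. A rejected action has utility at most $0$, with equality only for the zero action. This proves part 2. It also proves part 1, since $q_U(x)\ge0$ gives $C(x)\le1$.

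An accepted agent therefore uses $r^*$, and its utility is nonnegative, so $C(x)\le1+r^*/(2R^2)$. For the $\omega$ attaining $C(x)$, this gives
$$q_\omega(x)\ge-\rho(\theta)\,r^*/(2R^2)\ge-r^*/2.$$
Thus $q_\omega(x')\ge r^*/2\ge2m$. The payment is $c_1r^*+r^*/(2R^2)\le(c_{\max}+1)Km$. □

## B Supplementary Materials for Section 3

### B.1 The Version Space

Let $d=N+1$ and $D=7R^2$, and set
$$\mu=\frac1{(c_{\max}+1)K^2T},\qquad \nu=\frac{\mu}{20\Lambda R^4M_+T},\qquad \lambda=\frac{\nu}{30d},\qquad \varepsilon=\frac{\lambda}{3D}.$$
Define $Q=\lceil6d\ln(1+R/\varepsilon)\rceil$. Every screen with $m\le K\mu$ pays at most $1/T$.

The principal keeps a compact convex set $V\ni\omega^*$, initially $\mathcal H$. Define the seminorm
$$|\zeta|_V=\max_{\omega,\omega'\in V}(\omega-\omega')^T\zeta$$
and the width $W(x)=|(x,-1)|_V$. Since $\theta^Tp_1=1$ on $\mathcal H$, we have $W(x+rp_1)=W(x)$ for all $r$.

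Following Liu et al. (2021), we measure progress by the volume of $V^\varepsilon=V+\varepsilon B$, where $B$ is the unit ball of $\mathbb R^d$. The estimate $\hat\omega$ is a point of $V$ within distance $\varepsilon$ of the centroid $\bar\omega$ of $V^\varepsilon$.

Consider a labeled point $(x',y')$ for which $\zeta=(x',-1)$ has norm at most $D$. Call it *informative* if either

- (a) $y'=0$ and $\hat q(x')\ge\lambda$, or
- (b) $y'=1$, $\hat q(x')\le2\lambda$ and $W(x')\ge\nu$.

**Lemma B.1.** *If $(x',y')$ is informative, then $\{\omega\in V^\varepsilon:(2y'-1)\omega^T\zeta\ge-2\varepsilon D\}$ has at most $3/4$ of the volume of $V^\varepsilon$.*

*Proof.* By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume.

In case (a), $\bar\omega^T\zeta\ge\lambda-\varepsilon D=2\varepsilon D$. The set therefore lies on one side of such a hyperplane.

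In case (b), $\bar\omega^T\zeta\le2\lambda+\varepsilon D$, so the set lies in $\{\omega^T\zeta\ge\bar\omega^T\zeta-3\lambda\}$. For $\omega$ uniform in $V^\varepsilon$, the density of $\omega^T\zeta$ is at most $d/W(x')$. This follows by comparing $V^\varepsilon$ with the two cones that join a section to the extreme points in the directions $\pm\zeta$. The fraction is thus at most $1-1/e+3\lambda d/\nu<3/4$. □

After an informative observation, the principal *updates* $V$ to $V\cap\{\omega:(2y'-1)\omega^T\zeta\ge0\}$. This retains $\omega^*$ and multiplies $\operatorname{vol}V^\varepsilon$ by at most $3/4$. That volume stays between $\varepsilon^d\operatorname{vol}B$ and $(R+\varepsilon)^d\operatorname{vol}B$. Hence there are at most $Q$ updates.

### B.2 The Upper Bound in Theorem 3.2

Let $\Pi$ be the orthogonal projection onto $\mathcal I^\perp$, and let $w=\max_j|(p_j,0)|_V$. Call the slice $x+\mathcal I$ *settled* if $W(\Pi x)+\Lambda w\le\mu$, and *open* otherwise. For $x\in\mathcal X$, the definition of $\Lambda$ gives
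$$|W(x)-W(\Pi x)|\le\Lambda w.\tag{1}$$

**Algorithm 1.**

1. At the start, and after each change of $V$, spend one round on a probe to learn $\rho(\hat\theta)$.
2. In every other round, draw $\upsilon$ uniformly from $(0,\lambda]$ and $\xi$ uniformly from $\{0,1/M_+\}^{M_+}$. For $z$ in an open slice, post the query with $\alpha=e_1+\xi$. For $z$ in a settled slice, post $\mathrm{Screen}(\{(\hat\theta,\hat\tau-\mu)\},\mu)$.
3. Update $V$ after each informative query.

*Proof of the upper bound.* Since $P$ is earnable, every action has $z-x\in\mathcal I$. Each agent therefore faces only the mechanism of its own slice.

*Settled slices.* Here $W(x)\le\mu$ by (1), and we apply Lemma A.4. If $q(x)\ge0$, then $\hat q(x)+\mu\ge0$ and the agent is accepted. A rejected agent does not move, so it is unqualified. An accepted agent has $\hat q(x')\ge\mu\ge W(x')$, so it is qualified. There is no mistake, and the payment is at most $1/T$.

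*Mistakes.* Probes and queries accept everyone, so no qualified agent is ever rejected. There are at most $Q+1$ probes. A mistake in a query is informative by (a). So there are at most $2Q+1$ mistakes.

*Payments.* Probes cost $O(Q)$ in total. A query with $\delta=\lambda-\hat q(x)<1/T$ pays $O(1/T)$. We show that any other query is informative with conditional probability at least $1/2$. The expected number of these is then at most $2Q$, and each pays $O(1)$.

So let the slice be open and let $\delta\ge1/T$. Put
$$v_j=(\hat\theta^Tp_j)(x,-1)+\delta\,(p_j,0),\qquad m_*=\max_j|v_j|_V.$$
Then $W(x)=|v_1|_V\le m_*$. The triangle inequality gives $\delta w\le m_*+R^2W(x)\le2R^2m_*$. Since the slice is open, (1) yields
$$\mu<W(x)+2\Lambda w\le5\Lambda R^2Tm_*.$$
By Lemma A.2,
$$W(x')=\frac{|\sum_j\alpha_jv_j|_V}{\hat\theta^Tp}.$$
Take $j$ attaining $m_*$ and fix the other coordinates of $\xi$. The two values of $\xi_j$ give sums that differ by $v_j/M_+$. At least one of them has seminorm at least $m_*/(2M_+)$. So with probability at least $1/2$,
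$$W(x')\ge\frac{m_*}{4R^2M_+}\ge\nu.$$
Since $\lambda\le\hat q(x')\le2\lambda$, either label is then informative. □

### B.3 A Family of Hard Instances

Fix an interior point $x_0$ of $\mathcal X$. Choose $\theta_0>0$ with $\theta_0^Tp_1=1$ and $\|(\theta_0,\theta_0^Tx_0)\|<R$. A small perturbation of $p_1/\|p_1\|^2$ will do. Fix a positive $\beta\le1/(4M_-+4)$ such that all points $x_0\pm\beta g_i$ are interior to $\mathcal X$.

If $P$ is earnable, put $v=0$. Otherwise, number the gaming actions so that $g_1\notin\mathcal I$, and take $v\perp\mathcal I$ with $v^Tg_1=1$. Call $\theta_0^T(x-x_0)$ the *height* of $x$, and consider the scores
$$q_s(x)=\theta_0^T(x-x_0)-s\big(1+v^T(x-x_0)/\beta\big),\qquad 0\le s\le\Delta.$$
A point of $x_0+\mathcal I$ is qualified exactly when its height is at least $s$.

The *test agent* at height $u\in[0,\Delta]$ has attribute $x=x_0+up_1$ and all costs equal to $c_{\max}$. It has $M_-+1$ *witnesses*, whose costs all equal $c_{\min}$. The upper witnesses are at $x+\beta g_i$, and the lower witness is at $x-\beta g_1$.

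Choose the constant $\Delta\in(0,1]$ so small that, for all $s,u\in[0,\Delta]$:

- $q_s$ comes from $\mathcal H$, and all these agents lie in $\mathcal X$;
- the upper witnesses are qualified;
- $2\Delta\le\beta\,\theta_0^Tg_1$ and $4\Delta\le\min_j\theta_0^Tp_j$.

The lower witness then has height at most $-\Delta$, and it is unqualified as long as its height is negative. If $P$ is not earnable, its score equals its height after any improvement. In that case no witness's label depends on $s$.

The *gain* of an action is $J=\theta_0^TP_+a_+\le R^2\|a_+\|_1$. Put $c_0=\min\{1/2,(c_{\min}-1)/R^2\}$. By Lemma A.1, a best response with gain $J$ is paid at least $c_0J$.

**Lemma B.2.** *Fix any $(f,G)$. Suppose the test agent has a best response that is accepted and has gain $J\le\Delta$. Then some witness causes loss at least $c_0J$, for every $s$ and each of its best responses.*

*Proof.* Let $a$ be the test agent's best response, and let $u_{\rm test}$ be its utility. Put $\Delta c=c_{\max}-c_{\min}>0$.

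*Case 1: $a_{-,i}\ge\beta$ for some $i$.* Let $\tilde a$ be a best response of the witness at $x+\beta g_i$, with utility $u_{\rm wit}$. The witness can reproduce the test agent's $(a_+,z)$ with $\beta$ less gaming. The test agent can reproduce the witness's with $\beta$ more. Hence
$$u_{\rm wit}\ge u_{\rm test}+\beta+\Delta c\,\|a_+\|_1,\qquad u_{\rm test}\ge u_{\rm wit}-\beta-\Delta c\,\|\tilde a_+\|_1.$$
Adding these gives $\|\tilde a_+\|_1\ge\|a_+\|_1$. By Lemma A.1, the witness is paid at least $c_0J$.

*Case 2: $a_{-,i}<\beta$ for all $i$.* From $J\le\Delta$ we get $\|a_+\|_1\le1/4$. The lower witness can reach the same accepted feature by gaming alone, at cost at most $\beta+M_-\beta+1/4\le1/2$. Its optimal utility is therefore at least $1/2$.

If it is rejected, it must be paid at least $1/2$. If it is accepted and unqualified, it causes a mistake. If it is accepted and qualified, its gain is at least $\Delta$ and it is paid at least $c_0\Delta$. Each of these losses is at least $c_0J$. □

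### B.4 The Lower Bounds in Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* With $G\equiv0$ nobody improves, by Lemma A.1. Draw $s$ uniformly from $[0,\Delta]$ and reveal all labels. In each round, send the test agent at the midpoint of the interval of values of $s$ still possible. Its label is a fair coin, so the expected loss is $T/2$.

For the second claim, take $2^{\Omega(N)}$ nonnegative unit vectors $x_i\perp e_1$ with pairwise inner products at most $1/2$. Normalized indicators of random sets of size about $N/4$ have this property. Send them in order under $\omega^*=(e_1,3/4)$, for which all are unqualified. Under $(e_1+x_i,3/4)$, only $x_i$ is qualified, and the history up to the decision on $x_i$ has the same law. So the policy must accept every $x_i$. All these instances have margin $1/4$. □

*Proof of the lower bounds in Theorem 3.2.* Here $v=0$. Draw $s$ uniformly from $[0,\Delta']$, where $\Delta T^{-1/4}\le\Delta'\le\Delta$, and reveal all labels and types. Before round $t$ the posterior is uniform on an interval, of length $\ell_t$ say. Let $\pi=\ln T/(4T)$. With probability $\pi$, send the test agent at the midpoint of this interval. Otherwise send one of its witnesses, chosen uniformly.

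Condition on the past and on the posted pair. Let $J$ be the gain that the test agent would choose.

- If $J\le\ell_t/4$, or if it would be rejected, it is misclassified with probability at least $1/4$.
- If $J>\Delta$, it is paid at least $c_0\Delta$.
- Otherwise, by Lemma B.2, some witness causes loss at least $c_0\ell_t/4$.

The conditional expected loss is therefore at least $c'\min\{\pi,\ell_t\}$, for a constant $c'>0$.

Let $L$ be the expected total loss. The interval can shrink only when the test agent arrives, or when the lower witness gains at least $\Delta$. The second event costs at least $c_0\Delta$. So the expected number of such rounds is at most $\pi T+L/(c_0\Delta)$. In each of them, the conditional expectation of $\ln(\ell_t/\ell_{t+1})$ is the entropy of the label, which is at most $\ln2$.

If $L\ge c_0\Delta\ln T/4$, we are done. Otherwise $\mathbb E\ln(\Delta'/\ell_{T+1})\le0.35\ln T$. By Markov's inequality, $\ell_{T+1}\ge\Delta'T^{-0.7}$ with probability at least $1/2$. For large $T$ this length exceeds $\pi$, so $L\ge c'\pi T/2=\Omega(\log T)$.

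For the factor $N$, let $P_+=P_-=e_1$, $R=2$ and $N\ge2$. Take $\beta=1/8$, $\Delta=1/16$ and $\Delta'=\Delta/\sqrt N$. With $s_2,\dots,s_N$ independent and uniform on $[0,\Delta']$, put
$$q(x)=x_1-\tfrac12-\Delta'+2\sum_{j\ge2}(\Delta'-s_j)\,x_j .$$
This score comes from $\mathcal H$. On the line $(e_1+e_j)/2+ue_1$ it equals $u-s_j$. So each such line carries an independent copy of the construction above, with $\theta_0=e_1$ and constants that do not depend on $N$. Spend $T'=\lfloor T/N\rfloor\ge N^2$ rounds on each line. Since $\Delta'\ge\Delta T'^{-1/4}$, each line contributes $\Omega(\log T)$. □

### B.5 Noisy Labels

*Proof of Theorem 3.4.* We run Algorithm 1 with a different rule for changing $V$. Our use of Carathéodory's theorem follows Krishnamurthy et al. (2021).

Let $\Gamma\subseteq\mathcal H$ be a net of radius $\varepsilon'=\lambda/(2DT^2)\le\varepsilon$, with $\ln|\Gamma|=O(Q)$. Put $A_0=\ln(T|\Gamma|)/b$. Let $\mathrm{err}(\omega)$ count the queries so far on which $\omega$ disagrees with the observed label, and let
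$$\mathcal C=\{\omega\in\Gamma:\ \mathrm{err}(\omega)\le\min_\Gamma\mathrm{err}+A_0\}.$$
After each query, form $V'=V\cap(\operatorname{conv}\mathcal C+\varepsilon B)$. Replace $V$ by $V'$ if $V'$ is nonempty and $\operatorname{vol}V'^\varepsilon\le\frac56\operatorname{vol}V^\varepsilon$. There are at most $Q$ replacements.

*The good event.* Let $\omega^\circ\in\Gamma$ be nearest to $\omega^*$. In a query, $q(x')$ equals $\upsilon$ plus a quantity independent of $\upsilon$. So $|q(x')|\le\varepsilon'D$ has probability at most $1/T^2$. With probability at least $1-1/T$, the point $\omega^\circ$ therefore gives the true label on every query.

Let $n(\omega)$ count the queries on which $\omega$ disagrees with the true label. On each of them, $\mathrm{err}(\omega)-\mathrm{err}(\omega^*)$ changes by $\pm1$, with conditional mean at least $2b$. By Hoeffding's lemma,
$$\exp\big(b^2n(\omega)-b\,[\mathrm{err}(\omega)-\mathrm{err}(\omega^*)]\big)$$
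is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-1/T$,
$$\mathrm{err}(\omega)-\mathrm{err}(\omega^*)\ge b\,n(\omega)-A_0$$
for all $\omega\in\Gamma$ at all times.

As long as both statements hold, $\omega^\circ\in\mathcal C$, and hence $\omega^*\in V$. Moreover, every $\omega\in\mathcal C$ has $n(\omega)\le n_0:=2A_0/b$.

*Progress.* Suppose that, since the last replacement, $n$ queries have been informative with respect to their true labels. Each point of $\mathcal C$ violates at most $n_0$ of the $n$ constraints $(2y'-1)\omega^T\zeta\ge0$. A point of $\operatorname{conv}\mathcal C$ is a convex combination of $d+1$ such points, so it violates at most $(d+1)n_0$ of them.

Each point of $V'^\varepsilon$ is within $2\varepsilon$ of $\operatorname{conv}\mathcal C$. It therefore lies in all but $(d+1)n_0$ of the $n$ sets of Lemma B.1. Integrating,
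$$\big(n-(d+1)n_0\big)\operatorname{vol}V'^\varepsilon\le\tfrac34\,n\operatorname{vol}V^\varepsilon.$$
Thus a replacement occurs once $n\ge10(d+1)n_0$.

Until the good event fails, there are at most $Q'=O(Qdn_0)=O(NQ^2/b^2)$ informative queries. The proof in B.2 uses only that $\omega^*\in V$, that $V$ changes at most $Q$ times, and a bound on the number of informative queries. Applied up to the first failure, it gives expected loss $O(Q')$ and no rejected qualified agent. Failure has probability at most $2/T$, and every round costs $O(1)$, so the remaining rounds add $O(1)$. □

## C Supplementary Materials for Section 4

### C.1 The Upper Bound in Theorem 4.1

Let $\varphi=Q/(Q+k)$ and $\eta=\min\{1,\sqrt{\varphi Q/T}\}$. The principal keeps $V$ as in B.1 and explores at random, as in apple tasting.

**Algorithm 2.** In each round, post one of the following.

1. With probability $\eta$, the query with $\alpha=e_1$ and $\upsilon=\lambda$.
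2. With probability $(1-\eta)\varphi$, the *optimistic* screen $\mathrm{Screen}(V,\mu)$.
3. Otherwise, the *central* screen $\mathrm{Screen}(\{(\hat\theta,\hat\tau-K\mu)\},K\mu)$.

Update $V$ after each informative query. If $k>0$, also ask agents accepted by a screen to disclose $x$, and update when $(x',y')$ is informative.

*Proof.* There are at most $Q$ updates. Screens pay at most $1$ in total, and queries cause expected loss $O(\eta T)$. It remains to count the mistakes of the screens.

*False positives of the central screen.* By Lemma A.4, an accepted agent has $\hat q(x')\ge K\mu\ge\lambda$. Each false positive is informative by (a), so there are at most $Q$.

*False positives of the optimistic screen.* Such an agent has $q_V(x')\ge2\mu$, $q(x')<0$ and $r\ge4\mu$. Hence
$$q(x)<-\mu\quad\text{and}\quad W(x)>\mu.\tag{2}$$
For an agent satisfying (2), a query is informative. If $y'=0$, then (a) holds. If $y'=1$, the agent gained more than $\upsilon$, so $\delta>0$ and (b) holds.

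Condition (2) is determined before the mechanism is drawn. So the expected number of rounds satisfying it is at most $Q/\eta$. The optimistic screen therefore has at most $\varphi Q/\eta$ false positives in expectation.

*Rejected qualified agents.* The optimistic screen rejects none, because $\omega^*\in V$. One rejected by the central screen has
$$q(x)\ge0\quad\text{and}\quad\hat q(x)<-K\mu,\tag{3}$$
and so $W(x)>K\mu\ge\nu$. Under a query or the optimistic screen, an agent satisfying (3) is accepted, is qualified, and has $\hat q(x')\le2\lambda$. This is informative by (b).

These two mechanisms have total probability at least $\varphi$. So at most $Q/\varphi$ rounds satisfy (3) in expectation, and at most $(1-\varphi)Q/\varphi=k$ qualified agents are rejected in expectation. For $k=0$ the central screen is never posted.

The expected loss is at most $1+O(\eta T)+Q+\varphi Q/\eta+k$, which is the stated bound. □

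### C.2 The Lower Bound in Theorem 4.1

*Proof.* We use the family of B.3, in which no witness's label depends on $s$. Fix a policy that rejects at most $k$ qualified agents in expectation on every instance. Put
$$n=\lceil8(k+1)\rceil,\qquad m=\big\lfloor\sqrt{T/(2n)}\big\rfloor .$$
For large $T$ we have $m\ge2$.

Use $m$ blocks of $2nm$ rounds each, and fill any remaining rounds arbitrarily. In each round of block $i$, independently, send the test agent at height $u_i=i\Delta/(2m)$ with probability $1/m$. Otherwise send one of its witnesses, chosen uniformly. This arrival process does not depend on $s$.

Consider the run with $s=\Delta$. Let $L$ be its expected loss, and let $L_i$ be the part incurred in block $i$. Say that block $i$ is *covered* if, by its end, some accepted test agent has had post-response height in $[u_i,\Delta)$. Let $Z$ be the number of covered blocks. We bound $\mathbb EZ$ from both sides.

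*Many blocks must be covered.* Couple this run with the run for $s=u_i$, using the same randomness. The two runs give different labels only to test agents with post-response height in $[u_i,\Delta)$. So if block $i$ is uncovered, the principal's observations coincide in the two runs to the end of that block.

In that event, every test agent of block $i$ is of one of two kinds. It may be rejected, and then it is a rejected qualified agent in the run with $s=u_i$. Or it is accepted with gain at least $\Delta/2$, and then it is paid at least $c_0\Delta/2$. If $n_i$ counts the test agents in block $i$, we obtain
$$\mathbb E\big[n_i\mathbf 1\{i\text{ uncovered}\}\big]\le k+\frac{2L_i}{c_0\Delta}.$$
The variable $n_i$ has mean $2n$ and variance at most $2n$. By Chebyshev's inequality, $\Pr(n_i<n)\le2/n\le1/4$. Hence
$$\Pr(i\text{ uncovered})\le\frac14+\frac1n\Big(k+\frac{2L_i}{c_0\Delta}\Big)\le\frac12+\frac{2L_i}{c_0\Delta}.$$
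Summing over the blocks gives
$$\mathbb EZ\ge\frac m2-\frac{2L}{c_0\Delta}.\tag{4}$$

*Covering is expensive.* Given the pair posted in round $t$, let $J_t$ be the test agent's gain if it would be accepted at a height below $\Delta$. Put $J_t=0$ otherwise. If the test agent arrives and is accepted in this way, it is a false positive, and it covers at most $1+2mJ_t/\Delta$ blocks. It arrives with probability $1/m$, independently of the posted pair. Hence
$$\mathbb EZ\le L+\frac2\Delta\sum_t\mathbb EJ_t.$$
Each witness arrives with probability at least $1/(2M_-+2)$. By Lemma B.2, round $t$ therefore has expected loss at least $c_0\,\mathbb EJ_t/(2M_-+2)$. So
$$\mathbb EZ\le L+\frac{4(M_-+1)}{c_0\Delta}\,L.\tag{5}$$

Together, (4) and (5) give $L=\Omega(m)=\Omega(\sqrt{T/(k+1)})$. □

*Proof of Theorem 3.3.* For the upper bound, take $k=T^{1/3}$ in Theorem 4.1. For the lower bound, consider a policy whose worst-case expected loss is at most $T^{1/3}$. It rejects at most $k=T^{1/3}$ qualified agents in expectation. By Theorem 4.1, its loss is $\Omega(T^{1/3})$. □

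### C.3 Unequal Gaming Ability

*Proof of Theorem 4.2.* Run Algorithm 1 with one change. Let $\rho'$ be the reach returned by the latest probe. On settled slices, accept on
$$A=\{z:\hat q(z)+\mu\ge\rho'-\sigma\},$$
and use the payment rule of A.3 with this set and with $m=\mu+\sigma$.

Consider an agent whose reach at $\hat\theta$ is $\rho$, and put $t=\rho-\rho'+\sigma\in[0,2\sigma]$. For this agent the mechanism is exactly $\mathrm{Screen}(\{(\hat\theta,\hat\tau-\mu-t)\},m)$. By Lemma A.4, it is accepted if $q(x)\ge0$, and it does not move if it is rejected. If it is accepted, then
$$\hat q(x')\ge2m-\mu-t\ge\mu,$$
so it is qualified. Settled slices thus produce no mistakes, and they pay at most $(c_{\max}+1)K(\mu+\sigma)$ per round. The analysis of queries and probes is unchanged.

For the lower bound, let $N=1$, $P_+=1$, $R=2$ and $q(x)=x-1/2$. In each round, send one of two agents with equal probability. The first has $x=1/2$ and $P_-=1$. The second has $x=(1-\sigma)/2$ and $P_-=1+\sigma$.

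Suppose the first agent would cause loss below $\sigma/8$. Then it is accepted and paid less than $\sigma/8$. Its utility is nonnegative, so its feature satisfies $z-1/2\le1+\sigma/8$. The second agent can game to this $z$ at cost at most
$$\frac{1+5\sigma/8}{1+\sigma}\le1-\frac{3\sigma}{16}.$$
Its optimal utility is therefore at least $3\sigma/16$. If it is rejected, it is paid at least that much. If it is accepted, it is either a false positive, or it improves by at least $\sigma/2$ and is paid at least $(c_{\min}-1)\sigma/2$. Every round thus has expected loss $\Omega(\sigma)$. □
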